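# One List for Every Stochastic Block Model: Sufficient Subgraph Densities without Degree Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunderson, Bravo-Hermsdorff and Orbanz showed that a fixed list of stars and bistars determines a stochastic block model (SBM) with $K$ blocks, provided that the blocks have distinct degrees. We remove this assumption. There are $K^2+3K-1$ connected graphs, depending only on $K$, whose densities determine every SBM with at most $K$ blocks. When $K$ is a power of two, no list shorter than $K^2$ does this. For any fixed $\varepsilon>0$, a list of $(1+\varepsilon)K^2+O(K)$ graphs of polynomial size suffices. A fixed list of $O(K^2)$ connected graphs of polynomial size determines every such SBM even among all graphons.

## 1 Introduction

Subgraph densities are the moments of exchangeable random graphs [1]. To use them for inference, one must decide which subgraphs to count before knowing the model. This calls for one short list of subgraphs that works for a whole class of models.

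The graph pencil method of Gunderson, Bravo-Hermsdorff and Orbanz [2] gives such a list for *degree-separated* SBMs with $K$ blocks. It has $K(K+3)/2-1$ stars and bistars, one for each parameter. Degree separation excludes many standard examples, including the balanced planted partition model. Other moment-based identifiability results also assume distinct degrees, a rank condition or genericity [3–6].

Without such assumptions, finitely many densities still suffice [7]. Grzesik, Král' and Pikhurko [8] showed that one may take all graphs with at most $4K^2-K$ vertices, but this list has $2^{\Theta(K^4)}$ members. Invariant theory compresses a separating family on a $D$-dimensional space to $2D+1$ functions. It does so by taking generic linear combinations, or by sampling from a continuous family [9, 10]. The resulting functions are no longer densities of individual subgraphs. To our knowledge, no list of polynomially many subgraphs was known to work for all SBMs.

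We prove the following for every $K\ge2$.

- A fixed list of $K^2+3K-1$ connected graphs determines every SBM with at most $K$ blocks (Theorem 1).
- So does a fixed list of at most $(1+\varepsilon)(K^2+3K)+9$ graphs with $K^{O(1/\varepsilon)}$ vertices each (Theorem 2).
- A fixed list of $O(K^2)$ connected graphs with $K^{O(1)}$ vertices each determines every such SBM among all graphons (Theorem 3).

The first count is within $3K$ of the optimum when $K$ is a power of two (Proposition 4).

The argument has two steps. The first (section 3) builds two families of graphs whose densities are exponential sums in integer parameters, and shows that together they determine the model. The second (section 4) selects a few graphs, each of which lowers the dimension of the set of pairs of models not yet distinguished. Each family is blind to some pairs, so we must also bound the dimensions of these blind spots.

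Several tools are borrowed. Comparing the bases of exponential sums is a Vandermonde argument, as in [11]. Lowering dimensions one equation at a time is standard for separating invariants [9, 10] and hitting sets [12]. That higher convexity produces many distinct sums is an idea from [13]. The lower bound uses the characteristic-class method developed for regular embeddings [14–16].

## 2 Notation and Definitions

An SBM $\theta=(\boldsymbol\pi,\mathbf B)$ consists of a probability vector and a symmetric matrix with entries in $[0,1]$. The density of a simple graph $g$ is

$$\mu(g,\theta)=\sum_{\varphi:V(g)\to\text{blocks}}\ \prod_{i\in V(g)}\pi_{\varphi(i)}\prod_{ij\in E(g)}B_{\varphi(i)\varphi(j)} .$$

For a graphon, the sum becomes an integral. We write $\boldsymbol\Pi=\operatorname{diag}(\boldsymbol\pi)$, and $\mathbf d=\mathbf B\boldsymbol\pi$ for the normalized degrees.

Deleting empty blocks and merging blocks with equal rows changes no density. We therefore assume that $\boldsymbol\pi$ is positive and that the rows of $\mathbf B$ are distinct. Let $\mathcal S_K$ be the set of these models with at most $K$ blocks. Two models are *isomorphic* if they differ by a relabeling of the blocks. A model with $K$ blocks has

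$$D=K(K+3)/2-1$$

free parameters.

A graph *separates* two models if its densities in them differ. A family of graphs separates them if one of its members does. A list is *sufficient* if it separates every non-isomorphic pair in $\mathcal S_K$. All constants in $O(\cdot)$ are absolute, and $\mathbb N=\{1,2,\dots\}$.

An *exponential sum* in variables $\mathbf m=(m_\sigma)_{\sigma\in\Sigma}$ is a finite sum $\sum_{\boldsymbol\lambda}c_{\boldsymbol\lambda}\prod_\sigma\lambda_\sigma^{m_\sigma}$ over distinct *bases* $\boldsymbol\lambda\in(0,\infty)^\Sigma$.

**Lemma 1.** *Suppose that an exponential sum has a nonzero coefficient, and that each coordinate of its bases takes at most $T$ values. Then it vanishes on at most a fraction $|\Sigma|T/M$ of $[M]^\Sigma$.*

*Proof.* In one variable, Rolle's theorem gives at most $T-1$ real zeros. In general, group the terms by the last coordinate of the base. The coefficient of some group is a nonzero exponential sum in the other variables. Wherever that coefficient is nonzero, fewer than $T$ values of the last variable give a zero. Now use induction. ∎

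In particular, an exponential sum that vanishes on all of $\mathbb N^\Sigma$ has only zero coefficients.

## 3 Mapping Bundle Densities to Block Models

### 3.1 Building Bundles

A path with $j$ edges, rooted at both ends, has density matrix

$$\mathbf P^{(j)}=\mathbf B(\boldsymbol\Pi\mathbf B)^{j-1}=\boldsymbol\Pi^{-1/2}\big(\boldsymbol\Pi^{1/2}\mathbf B\boldsymbol\Pi^{1/2}\big)^j\boldsymbol\Pi^{-1/2}.$$

This matrix has the same kernel as $\mathbf B$, so its rows are distinct. Put $\mathbf P=\mathbf P^{(2K+1)}$ and $\mathbf P^+=\mathbf P^{(2K+2)}$.

Let $n=2K^2$, and take roots $u_1,\dots,u_n,v_1,\dots,v_n$. There are three kinds of *slots*:

- a pendant edge at each root;
- a path with $2K+1$ edges between each $u_i$ and each $v_j$;
- a path with $2K+2$ edges between each $u_i$ and each $v_j$.

For a set $\Sigma$ of slots and $\mathbf m\in\mathbb N^\Sigma$, the *bundle* $g(\mathbf m)$ is obtained by gluing $m_\sigma$ copies of each slot $\sigma$ at the roots. For *plain* bundles, $\Sigma$ consists of all slots of the first two kinds. For *mixed* bundles, it consists of all slots. Bundles are simple and connected, and $|\Sigma|\le9K^4$.

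Summing first over the unrooted vertices gives

$$\mu(g(\mathbf m),\theta)=\sum_{\varphi:\text{roots}\to\text{blocks}}\ \prod_{i=1}^n\pi_{\varphi(u_i)}\pi_{\varphi(v_i)}\prod_{\sigma\in\Sigma}\lambda_\sigma(\varphi)^{m_\sigma},\tag{1}$$

where $\lambda_\sigma(\varphi)$ is the corresponding entry of $\mathbf d$, $\mathbf P$ or $\mathbf P^+$. After dropping the zero terms, (1) is an exponential sum with positive coefficients. Each coordinate of its bases takes at most $K^2$ values.

To see which terms remain, consider the *support graph*, which joins blocks $a$ and $b$ when $B_{ab}>0$ and may have loops. At most one block is *isolated*, meaning that its row is zero. The other components give rise to *pieces*:

- a bipartite component with sides $A,A'$ gives the two pieces $(A,A')$ and $(A',A)$;
- a non-bipartite component $C$ gives the single piece $(C,C)$.

Each non-isolated block lies in the first side of exactly one piece, and in the second side of exactly one piece. An isomorphism of pieces is a pair of bijections, one for each side, that preserves the weights and the entries of $\mathbf B$ between the sides. The two bijections need not agree when the sides coincide.

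If two blocks are joined by a walk of a given parity, the shortest such walk has fewer than $2K$ edges. So $P_{ab}>0$ exactly when $(a,b)\in A\times A'$ for some piece. For plain bundles, the remaining terms of (1) are therefore the maps that send all $u_i$ to $A$ and all $v_j$ to $A'$, for one piece $(A,A')$. For mixed bundles, only the pieces $(C,C)$ remain.

### 3.2 Pinning Down the Pieces

**Lemma 2.** *Let $\theta,\theta'\in\mathcal S_K$.*

*(a) If no plain bundle separates them, they have the same pieces, up to isomorphism and with multiplicity.*

*(b) If no mixed bundle separates them, they have the same weighted non-bipartite components, up to isomorphism and with multiplicity.*

*(c) If no bundle separates them, they are isomorphic.*

*Proof.* (a) Enumerate each side of a piece $(A,A')$. Let $\mathbf w,\mathbf w'$ be the weights of the sides, $\mathbf U,\mathbf U'$ the corresponding diagonal matrices, and $\mathbf X=\mathbf B|_{A\times A'}$. The *table* of this enumerated piece consists of

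$$\mathbf P|_{A\times A'}=\mathbf X(\mathbf U'\mathbf X^\top\mathbf U\mathbf X)^K,\qquad \mathbf d|_A=\mathbf X\mathbf w',\qquad \mathbf d|_{A'}=\mathbf X^\top\mathbf w .$$

The matrix in the table has distinct rows, because the rows of $\mathbf P$ indexed by $A$ vanish outside $A'$. Likewise it has distinct columns.

*The table and the directions of $\mathbf w,\mathbf w'$ determine the piece.* Suppose that $(\alpha\mathbf w,\alpha'\mathbf w',\widetilde{\mathbf X})$ has the same table. The map $\mathbf X\mapsto\mathbf X(\mathbf U'\mathbf X^\top\mathbf U\mathbf X)^K$ raises the singular values of $\mathbf U^{1/2}\mathbf X\mathbf U'^{1/2}$ to the power $2K+1$. It is therefore injective, and it is homogeneous. Hence $\widetilde{\mathbf X}=c\mathbf X$ with $c^{2K+1}(\alpha\alpha')^K=1$. The degrees give $c\alpha=c\alpha'=1$, so $c=\alpha=\alpha'=1$.

*Extracting one table.* Subtract the sums (1) for the two models. Isomorphic pieces contribute equally, so cancel them in pairs, one from each model. Suppose that some pieces are left. Choose one whose side sizes $s,s'$ have the largest sum, enumerate it, and call its table $\tau$. Let $\mathcal E$ be the set of all enumerated uncancelled pieces with table $\tau$. Give each the sign $+$ or $-$ according to its model.

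Take surjections $p:[n]\to[s]$ and $p':[n]\to[s']$. They define a map from the roots onto the chosen piece. Let $\boldsymbol\lambda$ be its base.

Consider any map into an uncancelled piece that has base $\boldsymbol\lambda$. Since $\tau$ has distinct rows and distinct columns, this map uses at least $s$ blocks on the first side and at least $s'$ on the second. By maximality it uses exactly that many and is onto the piece. Its fibers are then those of $p$ and $p'$. So the maps with base $\boldsymbol\lambda$ correspond bijectively to $\mathcal E$, and Lemma 1 gives

$$\sum_{\mathcal E}\pm\prod_{i=1}^n w_{p(i)}\,w'_{p'(i)}=0 .$$

Varying $p$ and $p'$, we obtain

$$\sum_{\mathcal E}\pm\Big(\prod_a w_a\prod_b w'_b\Big)F(\mathbf w)F'(\mathbf w')=0\tag{2}$$

for all homogeneous polynomials $F,F'$ of degrees $n-s$ and $n-s'$.

*Extracting one piece.* Write $|\mathbf w|=\sum_aw_a$. The ratios $w_a/|\mathbf w|$ take at most $2K$ values, at most one for each block of either model. Multiply together the linear forms $w_a-c|\mathbf w|$, over all $a\in[s]$ and all of these values $c$ except the $a$-th ratio of the chosen piece. There are at most $s(2K-1)\le n-s$ factors. Pad the product with a power of $|\mathbf w|$ to obtain $F$, and define $F'$ in the same way.

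A term of (2) is now nonzero exactly when its weight vectors are proportional to those of the chosen piece. All such terms come from pieces isomorphic to the chosen one, hence from the same model. They are all equal, which contradicts (2).

(b) Repeat the argument, cancelling isomorphic components and adding $\mathbf P^+|_{C\times C}$ to the table. We need only check that the table determines which row and which column represent the same block. The matrix $\mathbf P^+=\mathbf P^{(K+1)}\boldsymbol\Pi\mathbf P^{(K+1)}$ is the Gram matrix of distinct vectors. So matching each block with itself is the unique matching of rows to columns that maximizes the sum of the matched entries. The nonzero terms of (2) thus come from isomorphic components, and the same contradiction follows.

(c) By (b), the non-bipartite components agree. Remove their pieces. By (a), the remaining pieces agree, and they list each bipartite component exactly twice. Any leftover weight belongs to the isolated block. ∎

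**Remark (Both families are needed).** No bipartite graph separates two equal disjoint cliques from the balanced complete bipartite model. No non-bipartite graph separates two models with bipartite support.

## 4 From All Bundles to a Short List

### 4.1 Bounding the Blind Spots

By Lemma 2(c), the non-isomorphic pairs in $\mathcal S_K$ fall into three sets:

- $Z_0$, the pairs separated by both families;
- $Z_1$, the pairs separated only by plain bundles;
- $Z_2$, the pairs separated only by mixed bundles.

For each choice of the two numbers of blocks, we regard a pair as a point in the space of its parameters. Put

$$e_0=2D,\qquad e_1=\frac{K(K+5)}2-3,\qquad e_2=\frac{K(K+1)}2 .$$

These numbers satisfy

$$(e_1+1)+(e_2+1)=e_0+1=K^2+3K-1.\tag{3}$$

**Lemma 3.** *Each $Z_i$ is covered by $K^{O(K^2)}$ affine subspaces of dimension at most $e_i$.*

*Proof.* This is clear for $Z_0$.

By Lemma 2(b), a pair in $Z_1$ has a common non-bipartite part, say with $j$ blocks. The rest of each model is nonempty, has at most $K-j$ blocks, and has bipartite support. Fix the identification of the common parts and the two bipartitions. Each remainder has at most $K-j-1$ free weights and at most $(K-j)^2/4$ free entries. The dimension is thus at most

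$$\frac{j(j+3)}2+\frac{(K-j)^2}2+2(K-j)-2 .$$

This is convex in $j\in[0,K]$, so it is at most $K^2/2+2K-2\le e_1$.

By Lemma 2(a), the two models of a pair $(\theta,\theta')\in Z_2$ have the same pieces, and hence the same isolated weight. Every parameter of $\theta'$ is therefore zero or a copy of a parameter of $\theta$. There are $K^{O(K^2)}$ such patterns. It remains to confine $\theta$ to dimension $e_2=D-(K-1)$.

This is immediate if $\theta$ has fewer than $K$ blocks. If it has $K$ blocks and its support is disconnected or bipartite, then at least $K-1$ of its entries $B_{ab}$ with $a\le b$ vanish.

Otherwise each model has a single piece, containing all its blocks. After relabeling, $\boldsymbol\pi'=\boldsymbol\pi$ and $B'_{ab}=B_{a\rho(b)}$ for a permutation $\rho$. The models are not isomorphic, so $\rho(a)\ne a$ for some $a$. Symmetry of $\mathbf B'$ gives

$$B_{b\rho(a)}=B_{a\rho(b)}\qquad(b\ne a).$$

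These equations express $K-1$ distinct entries outside row and column $a$ in terms of row $a$. They are therefore independent. ∎

### 4.2 Cutting Out the Collisions

We now choose $e_1+1$ plain bundles and then $e_2+1$ mixed bundles. For each $i$, we maintain finitely many irreducible complex varieties that cover the pairs of $Z_i$ not yet separated. We start with the subspaces of Lemma 3, and always discard varieties that contain no such pair.

To choose a plain bundle, pick one such pair from every variety for $Z_0$ and $Z_1$. For each of these finitely many pairs, the difference of the sums (1) is a nonzero exponential sum. By Lemma 1 with $M$ large, one plain bundle $g$ separates them all.

The polynomial $\mu(g,\theta)-\mu(g,\theta')$ then vanishes identically on none of these varieties. Replace each variety by the irreducible components of its intersection with the zero set. Every dimension drops. Mixed bundles are chosen in the same way, using $Z_0$ and $Z_2$.

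By (3), the cover of each $Z_i$ is cut $e_i+1$ times, so it ends up empty. We have proved the following.

**Theorem 1 (Sufficiency for all SBMs).** *For every $K\ge2$, there is a list of $K^2+3K-1$ connected simple graphs whose densities determine every SBM in $\mathcal S_K$ up to isomorphism.*

### 4.3 Shrinking the Subgraphs

The bundles chosen above may be enormous. To control their size, we choose graphs at random and allow a few cuts to fail.

**Lemma 4.** *Let $Z$ be covered by $J$ affine subspaces of dimension at most $e$. Let $G_1,\dots,G_N$ be independent random polynomials of degree at most $\Delta\ge1$, each with finitely many possible values. Suppose that $\Pr[G_i(z)=0]\le\delta$ for all $i$ and all $z\in Z$, where $0<\delta\le1$. Then they have a common zero in $Z$ with probability at most $J\,2^N\Delta^e\delta^{N-e}$.*

*Proof.* We prove, by induction on $N$, the bound $q\,2^N\Delta^e\delta^{N-e}$ for zeros in $X\cap Z$, where $X$ is an irreducible complex variety of degree $q$ and dimension at most $e$. The cases $N=0$ and $X\cap Z=\emptyset$ are trivial.

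Otherwise $G_1$ vanishes on all of $X$ with probability at most $\delta$. If it does not, Bézout's inequality says that $X\cap\{G_1=0\}$ has components of dimension at most $e-1$ and total degree at most $q\Delta$. By induction, each of the two cases contributes at most $q\,2^{N-1}\Delta^e\delta^{N-e}$. ∎

For $N$ to be close to $e$, we need $\delta$ to be a large negative power of $\Delta$. Lemma 1 gives at best $\delta\approx1/\Delta$. The gain will come from disjoint unions, under which logarithms of densities add.

Fix an integer $h\ge1$, and put $Q=K^{ch}$ for a sufficiently large absolute integer constant $c$.

**Lemma 5.** *Let $E,\widetilde E$ be nonzero exponential sums in one real variable, each with positive coefficients and at most $K^2$ terms. Suppose that $f=\log(E/\widetilde E)$ is not affine. If $r_0,\dots,r_{Q^2}$ are independent and uniform in $[Q^4]$, then $\sum_xr_xf(x)$ takes any given value with probability at most $3Q^{-h}$.*

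*Proof.* Since $f$ grows at most linearly and is not affine, it is not a polynomial. So none of its derivatives vanishes identically. For $j\ge1$, the function $(E\widetilde E)^jf^{(j)}$ is an exponential sum with at most $K^{4j}$ terms. The zeros of $f$ are those of $E-\widetilde E$. Hence $f,f',\dots,f^{(h)}$ have fewer than $2K^{4h}$ real zeros in total.

Consequently $[0,Q^2]$ contains an interval $[x_0,\,x_0+2^hQ+h]$, with $x_0$ an integer, that is free of these zeros. Write $\partial f(x)=f(x+1)-f(x)$. Each $\partial^jf$ is a local average of $f^{(j)}$. So for $j<h$, the function $\partial^jf$ has constant nonzero sign and is monotone on $I_0=[x_0,\,x_0+2^hQ]$.

We construct nested intervals $I_j$ of length $2^{h-j}Q$, and put $y_j=\max_{I_j}|\partial^jf|$. Suppose that $I_j=[a,a+2b]$ and $j+1<h$. Telescoping gives

$$\sum_{x=a}^{a+2b-1}|\partial^{j+1}f(x)|\le y_j .$$

By monotonicity, $|\partial^{j+1}f(a+b)|\le y_j/b$. Let $I_{j+1}$ be the half of $I_j$ on which $|\partial^{j+1}f|$ is smaller. Then $0<y_{j+1}\le y_j/Q$.

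It follows that the $Q^h$ sums $\sum_{j<h}k_jy_j$, with integers $0\le k_j<Q$, are distinct. Each $y_j$ is attained at an integer endpoint. So each of these sums equals $\sum_xs_xf(x)$ for an integer vector $\mathbf s$ with $|s_x|\le2^hQ$.

Translate the set of vectors $\mathbf r$ that give the prescribed value by these $Q^h$ vectors $\mathbf s$. The translates are disjoint, and lie in a box with $Q^4+2^{h+1}Q$ integer points per side. The probability is therefore at most

$$Q^{-h}\big(1+2^{h+1}Q^{-3}\big)^{Q^2+1}\le3Q^{-h}.\qquad∎$$

To exclude affine functions, we add seven *anchors* to the list. For each family, these are $g(\mathbf 1)$ and $g(\mathbf 1+\mathbf e_\sigma)$ for one slot $\sigma$ of each kind, where $\mathbf e_\sigma$ is a unit vector.

Fix a family, and a pair of models separated by this family but not by the anchors. Let $E,\widetilde E$ be the two sums (1). Each is either positive everywhere or identically zero. They agree at $\mathbf 1$ but not everywhere, so both are positive. Put $\psi=\log(E/\widetilde E)$.

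We claim that the second difference of $\psi$ in some direction $\mathbf e_\sigma$ is nonzero somewhere on $\mathbb N^\Sigma$. Otherwise $\psi$ agrees there with a polynomial, and linear growth makes this polynomial affine. Permuting the $u_i$, permuting the $v_j$ and exchanging the two sides all preserve $\psi$. So its slope is the same for all slots of one kind. Since $\psi$ vanishes at the anchors, it vanishes on $\mathbb N^\Sigma$, a contradiction.

For this $\sigma$, the exponential sum

$$E(\mathbf m)E(\mathbf m+2\mathbf e_\sigma)\widetilde E(\mathbf m+\mathbf e_\sigma)^2-\widetilde E(\mathbf m)\widetilde E(\mathbf m+2\mathbf e_\sigma)E(\mathbf m+\mathbf e_\sigma)^2$$

is nonzero, and Lemma 1 applies to it with $T=K^8$. Thus, for uniform $\mathbf m\in[Q^2]^\Sigma$, the function $x\mapsto\psi(\mathbf m+x\mathbf e_\sigma)$ is affine with probability at most $1/Q$.

We define a *random union* from the family as follows. The definition does not depend on the pair.

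1. Sample $\mathbf m^1,\dots,\mathbf m^h$ independently and uniformly from $[Q^2]^\Sigma$.
2. For each $i\in[h]$, each $\sigma\in\Sigma$ and each $x\in\{0,\dots,Q^2\}$, sample an independent uniform number in $[Q^4]$, and take that many copies of $g(\mathbf m^i+x\mathbf e_\sigma)$.
3. Form the disjoint union of all these graphs.

The result has at most $Q^9$ vertices and edges in total. Except with probability $Q^{-h}$, the function $\psi$ is non-affine on one of the sampled lines. Condition on everything except the multiplicities on that line, and apply Lemma 5. The random union thus fails to separate our pair with probability at most $4Q^{-h}$.

Given $\varepsilon\in(0,1]$, put $h=\lceil10/\varepsilon\rceil$. Take the anchors, $\lceil(1+\varepsilon)(e_1+1)\rceil$ plain random unions and $\lceil(1+\varepsilon)(e_2+1)\rceil$ mixed random unions, all independent.

Apply Lemma 4 to the pairs in $Z_i$ that the anchors do not separate, using the unions from the families that separate $Z_i$. By (3), their number $N=O(K^2)$ satisfies $h(N-e_i)\ge10e_i$. Some pair survives with probability at most

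$$K^{O(K^2)}\,2^NQ^{9e_i}(4Q^{-h})^{N-e_i}\le K^{O(K^2)}Q^{-e_i}.$$

Since $e_i\ge K^2/2$, this is below $1/6$ for large $c$. So the list is sufficient with probability at least $1/2$.

**Theorem 2 (Subgraphs of polynomial size).** *For every $K\ge2$ and $\varepsilon\in(0,1]$, there is a sufficient list of at most $(1+\varepsilon)(K^2+3K)+9$ simple graphs, each with $K^{O(1/\varepsilon)}$ vertices.*

### 4.4 Beyond Block Models: Excluding Other Graphons

So far, both models were assumed to have at most $K$ blocks. Now let $W$ be any graphon that agrees with some $\theta\in\mathcal S_K$ on the following $4K+1$ graphs:

- the stars with $1,\dots,2K$ edges;
- the cycles of lengths $2,\dots,2K+2$, with each edge replaced by $K$ paths of two edges.

Write $W_x=W(x,\cdot)\in L^2$ and $d(x)=\int W_x$. Let $p$ be the monic polynomial whose roots are the degrees of $\theta$. The stars give $\int p(d(x))^2\,dx=0$. So, almost everywhere, $d$ takes values among $K$ numbers $s_1,\dots,s_K$.

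The modified cycles give the power sums of orders $2,\dots,2K+2$ of the eigenvalues of the kernel $\langle W_x,W_y\rangle^K$. For $\theta$, this kernel has at most $K$ nonzero eigenvalues. Let $q$ be the monic polynomial with these roots. Then $\sum\lambda^2q(\lambda)^2=0$ also holds for $W$, so $W$ gives no other nonzero eigenvalues. Interpolation shows that the multiplicities agree too. The kernel for $W$ therefore has rank at most $K$.

This rank is the dimension of the span of the essential range of $x\mapsto W_x^{\otimes K}$. The $K$-th tensor powers of $K+1$ pairwise non-proportional nonzero vectors are linearly independent, because a product of $K$ linear functionals can vanish on all of them but one. Hence almost every $W_x$ lies on one of $K$ lines, say the line numbered $a(x)$.

Where the degrees are positive, $W(x,y)/(d(x)d(y))$ depends on $x$ only through $a(x)$. By symmetry it depends on $y$ only through $a(y)$. Thus

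$$W(x,y)=d(x)\,d(y)\,R_{a(x)a(y)}$$

almost everywhere, for a symmetric $K\times K$ matrix $\mathbf R$. In other words, $W$ is an SBM with at most $K^2$ blocks $(a,i)$, some weights $w_{ai}$, and entries $s_is_jR_{ab}$.

The pair $(\theta,W)$ is now described by a point of $\mathbb R^e$, where $e=2K^2+3K$ and we pad $\theta$ with empty blocks if necessary. The difference of the two densities of a graph $g$ is a polynomial in this point, of degree at most $|V(g)|+3|E(g)|$.

Use the bundles of section 3 with $K^2$ in place of $K$. Sample $3e$ bundles from each family, with $\mathbf m$ uniform in $[M]^\Sigma$. For each family, apply Lemma 4 to the pairs that it separates. Here $\Delta\le K^{O(1)}M$, and $\delta\le K^{O(1)}/M$ by Lemma 1. The failure probability is at most $(8\Delta\delta^2)^e$, which is below $1/4$ for some $M=K^{O(1)}$. By Lemma 2(c), the two families account for every pair whose densities differ.

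**Theorem 3 (Sufficiency among all graphons).** *For every $K\ge2$, there is a list of $12K^2+22K+1$ connected simple graphs, each with $K^{O(1)}$ vertices, with the following property. If a graphon agrees on this list with an SBM that has at most $K$ blocks, then the two have the same density for every graph.*

## 5 From Symmetry to a Lower Bound

The list of Theorem 1 is about twice as long as the list for degree-separated models. We now show that the factor of two cannot be avoided.

Let $K=2^r$ and $\nu=K/2$. Let $\Phi$ be a continuous map from the models with exactly $K$ blocks to $\mathbb R^N$, such that $\Phi(\theta)=\Phi(\theta')$ exactly when $\theta$ and $\theta'$ are isomorphic.

**A symmetric model.** Index the blocks by $H=\mathbb F_2^r$. Let $\theta_0$ have uniform weights and $B_{ab}=\beta(a+b)$, where $\beta:H\to(0,1)$ is injective. The relabelings that fix $\theta_0$ are exactly the translations. Let $V$ be the $D$-dimensional space of perturbations of $\theta_0$, with an $H$-invariant inner product. For small $v,v'\in V$, the models $\theta_0+v$ and $\theta_0+v'$ are isomorphic exactly when $v'\in Hv$.

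Identify the real characters of $H$ with linear forms in $x_1,\dots,x_r$ over $\mathbb F_2$. The symmetric matrices contain one copy of $\chi+\chi'$ for each unordered pair $\{\chi,\chi'\}$, with repetition allowed. The weight perturbations contain each nonzero character once. So $V$ contains each nonzero character $\nu+1$ times, and the zero character $2\nu$ times.

**A map without zeros.** Let $L_j\subset V$ consist of $\nu$ copies of each character in $x_j+\operatorname{span}(x_1,\dots,x_{j-1})$. Let $Y=S(L_1)\times\dots\times S(L_r)\subset V$ be the product of the unit spheres. If $a\in H$ has its first nonzero coordinate in position $j$, then $a$ acts as $-1$ on $L_j$. It therefore moves every point of $Y$ by at least $2$.

Hence $y+v/2$ and $y-v/2$ lie in different orbits for all $y\in Y$ and $v\in S(V)$. For small $\eta>0$, the map

$$(y,v)\longmapsto\Phi\big(\theta_0+\eta(y+v/2)\big)-\Phi\big(\theta_0+\eta(y-v/2)\big)$$

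is nowhere zero, $H$-invariant and odd in $v$. It is thus a nowhere-zero section of the sum of $N$ copies of the line bundle associated with $v\mapsto-v$. If $t$ is the mod 2 Euler class of that line bundle, then $t^N=0$ in the $(H\times\mathbb Z_2)$-equivariant cohomology of $Y\times S(V)$.

**The cohomology ring.** Put

$$f_j(t)=\prod_{\chi\in\operatorname{span}(x_1,\dots,x_j)}(t+\chi),\qquad f_0(t)=t .$$

The mod 2 Euler class of a sum of characters is their product. For $S(L_j)$ this is $E_j=f_{j-1}(x_j)^\nu$, and for $S(V)$ it is $f_r(t)^{\nu+1}t^{\nu-1}$. Each is monic in a new variable, so they form a regular sequence. By the Gysin sequence, the cohomology ring is

$$\mathcal R[t]\big/\big(f_r(t)^{\nu+1}t^{\nu-1}\big),\qquad\mathcal R=\mathbb F_2[x_1,\dots,x_r]/(E_1,\dots,E_r).$$

So $t^N=f_r(t)^{\nu+1}t^{\nu-1}q(t)$ for some $q\in\mathcal R[t]$.

By induction, each $f_j$ is additive in $t$, and $f_j(t)=f_{j-1}(t)^2+f_{j-1}(t)f_{j-1}(x_j)$. Since $\nu$ is a power of two, this gives $f_j(t)^\nu=f_{j-1}(t)^{2\nu}$ in $\mathcal R[t]$. Hence $f_r(t)^\nu=t^{K^2/2}$. Multiplying the equation for $t^N$ by $f_r(t)^{\nu-1}$ gives

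$$t^Nf_r(t)^{\nu-1}=t^{K^2+\nu-1}q(t).$$

If $N<K^2$, the coefficient of $t^{N+\nu-1}$ shows that $\prod_{\chi\ne0}\chi^{\nu-1}=0$ in $\mathcal R$.

This is impossible. In the lexicographic order with $x_r>\dots>x_1$, the $E_j$ have pairwise coprime leading monomials $x_j^{2^{j-1}\nu}$, so they form a Gröbner basis. None of these monomials divides $\prod_jx_j^{2^{j-1}(\nu-1)}$, the leading monomial of the product.

**Proposition 4 (The price of symmetry).** *If $K\ge2$ is a power of two, every family of continuous, relabeling-invariant real statistics that determines all SBMs with $K$ blocks has at least $K^2$ members. In particular, the shortest sufficient list has between $K^2$ and $K^2+3K-1$ graphs.*

## 6 Discussion

Degree separation is not needed for quadratically many fixed subgraph densities to determine an SBM. Dropping it costs at most a factor of about two in the length of the list, and this cost is attained when $K$ is a power of two.

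Each of our lists gives a consistent moment estimator. Given an observed graph, choose the parameters whose densities on the list are closest to the empirical ones, allowing empty and repeated blocks. The empirical densities converge almost surely as the graph grows [1], and the parameter set is compact. So every limit point of the estimates matches the true model on the list, and hence defines the same random graph. This holds also at the boundary of the parameter set and at models with symmetries.

We do not obtain a fast inverse. Our map from densities to parameters requires solving a polynomial system, whereas the pencil method needs only linear algebra where it applies. Our graphs are also much larger than stars and bistars. We leave open whether some fixed list can be inverted in polynomial time for all SBMs, and whether $(1+o(1))K^2$ graphs suffice in Theorem 3.
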